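# The degree sequence does not predict cooperation transitions at vanishing temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** When players on a network imitate their neighbors without noise, cooperation can jump only at payoff values that can be read from the degree sequence. We show that this criterion does not extend to the steady state of the Fermi rule at arbitrarily small temperature. On 3-regular networks, a transition from almost certain cooperation to almost certain defection can be placed at any point of an explicit region of Stag Hunt games in which the criterion allows none. With positive payoffs, much more is possible. Every open set of such Prisoner's Dilemmas contains an open window, free of predicted transitions, in which networks of bounded degree realize any phase diagram: cooperation wins on one prescribed compact set of games and loses on another. Any finite list of diagrams is realized with a single degree sequence, and $N$ nodes suffice for order $\sqrt N$ reversals as the temptation increases. The required temperature depends on the network.

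## I. Introduction

The fate of cooperation depends on who interacts with whom. Lattices let cooperators survive in clusters [1], and highly connected individuals can stabilize them further [2]. It is therefore natural to ask how much one must know about a network to locate its cooperation transitions.

Zhuk et al. [3] proposed that the degree sequence is enough. Khalil, Leyva, Almendral and Sendiña-Nadal [4] developed this idea for general $2\times2$ games under the Fermi rule. At zero temperature, a transition requires a tie between the payoffs of a cooperator and a neighboring defector, and the degrees determine the possible ties. At small positive temperature, their simulations show the steepest changes close to the same points. The low-noise thresholds $1$ and $3/2$ reported for the square and kagome lattices [5] are also ties.

Ties cannot be the whole story, since on the complete graph fixation depends on sums of payoff differences [6]. Strong selection has also been analyzed on cycles [7]. Among designed networks, the closest results are those of Svoboda and Chatterjee [8], who construct amplifiers of cooperation under strong selection, and Chatterjee et al. [9], who prove computational hardness for deterministic spatial games. These works leave open whether a longer list of points, computed from the degrees, could contain all low-temperature transitions.

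Here we show that no finite list can. For degree three, the possible transitions fill an open region (Theorem 1). For a larger fixed degree bound and positive payoffs, there are open windows of games in which the entire phase diagram can be prescribed (Theorem 2). In particular, raising the temptation to defect can restore cooperation arbitrarily many times.

We use the standard description of rare transitions by costs [10,11] and the potential of a one-dimensional walk in an inhomogeneous environment [12]. Slowly changing nodes that control their surroundings appear in [2,8,13]. The main additional ingredient is a link in which defectors advance most cheaply by waiting for cooperators to make a series of unfavorable moves.

Section II defines the model, and Section III derives an effective potential for chain-like networks. Sections IV and V give the two constructions. Their local properties are verified in the appendices.

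## II. Model definition

We use the model of [4]. The network is a connected simple graph with $N$ nodes. A node $\sigma$ of degree $k_\sigma$ plays C or D. From each neighbor it collects $R$ (C against C), $S$ (C against D), $T$ (D against C) or $P$ (D against D), for a total of $g_\sigma$.

At each step, a uniformly chosen node $\sigma$ picks a uniformly chosen neighbor $\nu$ and copies it with probability

$$
\left[1+\exp\left(\beta\,\frac{g_\sigma-g_\nu}{\max(k_\sigma,k_\nu)}\right)\right]^{-1},
\qquad \beta=\frac1{T\theta},
$$

where $T>0$ and $\theta$ is the temperature. Rescaling all payoffs changes nothing, so we may set $R=1$.

Initially, $\lfloor N/2\rfloor$ cooperators are placed uniformly at random. For $\theta>0$ the process reaches consensus. The steady mean fraction of cooperators, denoted by $\rho(\theta)$, is thus the probability of ending in full cooperation.

The criterion of [4] consists of the *ties*

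$$
mR+(k_\sigma-m)S=m'T+(k_\nu-m')P,
\qquad 0\le m<k_\sigma,\quad 1\le m'\le k_\nu. \tag{1}
$$

At $\theta=0$, all games in a connected set without ties have identical dynamics. Throughout this work, time tends to infinity before $\theta$ tends to zero.

## III. Theoretical description

### A. Costs and settled states

A *move* is a change of strategy in which $\sigma$ copies $\nu$. Its *cost* is

$$
c=\frac{\max(g_\sigma-g_\nu,0)}{\max(k_\sigma,k_\nu)}.
$$

Its probability lies between $e^{-\beta c}/(2N^2)$ and $e^{-\beta c}$. In every state, the probability of no change is at least $1/(2N^2)$. A *route* is a sequence of moves, and its cost is the sum of their costs. Moves and routes of cost zero are *free*.

Suppose that certain states are designated as *settled*, and that every state has a free route to one of them. We observe the process at the first settled state occurring at least $2^N$ steps after the previous observation, or after the start.

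Let $W$ be the least cost of reaching a given set of settled states from the current state. Then

$$
K^{-1}e^{-\beta W}\le
\Pr(\text{the next observation is in the set})
\le Ke^{-\beta W}, \tag{2}
$$

where $K$ depends only on the network.

For the lower bound, follow a cheapest self-avoiding route and then wait. For the upper bound, the free routes show that the expected time remaining until the observation is at most a constant $t_0$, whatever the past and whatever $\beta$. A specified move of cost $c$ therefore occurs in that time with conditional probability at most $t_0e^{-\beta c}$. Erasing loops from a trajectory leaves a self-avoiding route whose moves occurred in order. Multiplying the bounds along this route and summing over the finitely many such routes gives (2).

**Lemma 1.** *Assign levels $0,\dots,r$ to the settled states, and let $h_0,\dots,h_{r-1}$ be real numbers. Suppose that each settled state of level $0<i<r$ admits a number $\alpha$ such that:*

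- *some route of cost at most $\alpha$ reaches a higher level;*
- *for each $j<i$, every route to a level at most $j$ costs at least $\alpha+h_j-h_i$.*

*If $\max_{j<i}h_j>\max_{j\ge i}h_j$, then the process started at level $i$ reaches level $r$ with probability tending to one as $\theta\to0$.*

*Proof.* Put $Z=K^2+1$ and $\Psi(i)=\sum_{j=i}^{r-1}Z^je^{\beta h_j}$. By (2), the expected change of $\Psi$ between observations, from a level $0<i<r$, is at most

$$
e^{\beta(h_i-\alpha)}\Big(K\sum_{j<i}Z^j-K^{-1}Z^i\Big)\le0 .
$$

Level $0$ or $r$ is reached almost surely. By optional stopping, level $0$ comes first with probability at most

$$
\frac{\Psi(i)}{\Psi(0)}\le rZ^r\exp\Big[-\beta\Big(\max_{j<i}h_j-\max_{j\ge i}h_j\Big)\Big].\qquad\blacksquare
$$

### B. Chains

Consider a network covered by connected node sets $G_1,\dots,G_{L-1}$, where two sets overlap exactly when they are consecutive. We regard $G_s$ as joining *site* $s$ to site $s+1$. An *interval* is a set of sites $[i,j]$ with $i<j$. Strategy $X$ *holds* this interval if all nodes of $G_i\cup\dots\cup G_{j-1}$ play $X$.

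We call the network a *chain* if there are settled states, a number $\delta>0$, and numbers $c_X(i,j)\ge\delta$ for adjacent sites, with the following properties. Here $Y$ is the strategy other than $X$.

**(H1)** Every state has a free route to a settled state. An interval held by $X$ at the start of any such route is held by $X$ at its end.

**(H2)** Suppose $X$ holds $I$ in a settled state, and $j\notin I$ is adjacent to $i\in I$. Some route of cost at most $c_X(i,j)$ reaches a settled state in which $X$ holds $I\cup\{j\}$.

**(H3)** Suppose $X$ holds $I=[i,j]$ in a settled state, and $J=[i',j']\subseteq I$. Every route to a settled state in which $X$ does not hold $J$ costs at least the smaller of

$$
\delta+\sum_{s=i}^{i'}\big[c_Y(s-1,s)-\delta\big],
\qquad
\delta+\sum_{s=j'}^{j}\big[c_Y(s+1,s)-\delta\big]. \tag{3}
$$

The first expression is replaced by $\infty$ if $i=1$, and the second if $j=L$.

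Thus an invader pays in full for the first site and saves at most $\delta$ on each later one.

### C. Effective potential

Define

$$
a_s=c_C(s,s+1),\quad b_s=c_D(s+1,s),\quad
\phi_s=b_s-a_s,\quad V_s=V_0-\sum_{t=1}^s\phi_t,
$$

where $V_0$ is arbitrary. We call $\phi_s$ the *bias* and $V$ the *potential*. A *run* is a sequence of consecutive steps with the same cost $a$ for C and the same cost $b$ for D, in both directions. Let $c_*$ bound the cost of any move, and let $\Phi=\max_s|\phi_s|$.

**Proposition 2.** *Suppose that steps $s_0+1,\dots,s_0+n$ of a chain form a run with bias $\phi>0$ and $n\ge12$. Let $N_0=|G_1\cup\dots\cup G_{s_0+1}|$, and assume*

$$
\frac{n\phi}{4}>c_*N_0,
\qquad
\max_{s\le s_0}V_s>\Phi+\max_{s\ge s_0+n}V_s. \tag{4}
$$

*If $G_{s_0+2+h}$ initially consists of cooperators for some $n/4\le h\le n/3$, then cooperation fixes with probability tending to one as $\theta\to0$.*

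*Proof.* We first show that cooperation reaches the left end. Put $q=s_0+2+h$ and $J_1=[q,q+1]$. By (H1) and (2), C holds $J_1$ at the first observation with probability tending to one.

Add sites alternately on the two sides to obtain

$$
J_1\subset J_2\subset\dots\subset J_{2h+1}=[s_0+2,\ s_0+2h+3],
$$

and let $J_{2h+2}=[1,s_0+2h+3]$. Define the level as the largest $i$ for which C holds $J_i$, or zero if there is none.

From a level $1\le i\le2h$, an increase costs at most $a$. From level $2h+1$, it costs at most $c_*N_0$: convert the remaining nodes one at a time and then settle.

To fall from level $i\le2h+1$ to a level at most $j$, C must lose $J_{j+1}$. Each sum in (3) then has $t\ge(i-j)/2$ terms, all belonging to the run. Since $\delta\le a$, the cost is at least

$$
\delta+t(b-\delta)\ge a+t\phi\ge a+(i-j)\phi/2.
$$

Apply Lemma 1 with $h_i=-i\phi/2$ for $i\le2h$ and $h_{2h+1}=c_*N_0-(2h+1)\phi/2$. By (4), $h_0$ is the strict maximum. Hence C comes to hold $J_{2h+2}$ with probability tending to one.

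Now redefine the level as the largest $i$ for which C holds $[1,i]$, with lowest level $1$ if there is none. An increase from $i$ costs at most $a_i$. A fall to a level at most $j$ costs at least

$$
\delta+\sum_{s=j+1}^{i}(b_s-\delta)\ge a_i+V_j-V_i.
$$

Lemma 1 therefore applies with heights $V_1,\dots,V_{L-1}$.

The starting level $i$ exceeds $s_0+1$. The number $\max_{1\le s<i}V_s$ is at least $V_{s_0+1}$, so it exceeds all later values within the run. It is also at least $\max_{s\le s_0}V_s-\Phi$, so it exceeds all values after the run. Thus level $L$ is reached with probability tending to one. ∎

These estimates are uniform on compact sets of games without ties, provided the hypotheses hold there and the $c_X$ are continuous. Reflecting the chain and exchanging the strategies reflects $V$, up to a constant. This gives the corresponding statement for defection and a run of negative bias.

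In our networks the sets $G_s$ have bounded size. There are then order $n$ disjoint candidates for the initial seed. Each has the required strategy with probability bounded below, and these events are pairwise negatively correlated. By Chebyshev's inequality, **a seed exists with probability tending to one as $n\to\infty$**.

## IV. Regular networks of degree three

Take $R=1$ and $P=0$, as in the simulations of [4]. Consider the quadrilateral of Stag Hunt games

$$
Q=\Big\{(S,T):\ \max\big(0,\,1+\tfrac78S\big)<T<\min\big(S+\tfrac54,\,-S-\tfrac12\big)\Big\}.
$$

Throughout $Q$,

$$
3S<1+2S<T<2T<3T<2+S, \tag{5}
$$

so there is no tie for degree three. For $0<\lambda<1$, put

$$
F_\lambda=(1-\lambda)(5+4S-4T)+\lambda(8+7S-8T).
$$

The first of these two affine functions is positive on $Q$ and the second is negative. Every point of $Q$ therefore lies on a line $F_\lambda=0$.

**Theorem 1.** *For each $\lambda\in(0,1)$ there is a sequence of connected 3-regular networks, indexed by $n$, such that for $(S,T)\in Q$,*

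$$
\lim_{n\to\infty}\liminf_{\theta\to0}\rho=1\quad\text{if }F_\lambda>0,
\qquad
\lim_{n\to\infty}\limsup_{\theta\to0}\rho=0\quad\text{if }F_\lambda<0.
$$

For example, at $S=-1$ the transition occurs at $T=1/[4(1+\lambda)]$, which can be anywhere in $(1/8,1/4)$. The only positive values allowed by (1) are $1/3$, $1/2$ and $1$.

*Proof.* We use three blocks.

- A *short block* has layers of sizes $1,2,1$. Consecutive layers are completely joined, and the two middle nodes are adjacent.
- A *long block* has layers of sizes $1,2,2,1$, with consecutive layers completely joined.
- A *cap* is a complete graph on four nodes with one edge subdivided.

The nodes of degree two in a block are its *ports*, and the others are *inner* nodes. Arrange a cap, $\lfloor(1-\lambda)n\rfloor$ short blocks, $\lfloor\lambda n\rfloor$ long blocks and a cap in a row. Joining successive ports gives a 3-regular network. The sites are the blocks, and $G_s$ is the union of blocks $s$ and $s+1$.

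Multiply all costs by three, and write

$$
u=T-1-2S,\qquad \kappa_m=2+S-mT.
$$

Appendix A shows that the network is a chain, with the following costs for taking a block.

| Block | Cost for C | Cost for D | Bias within a run |
|---|---|---|---|
| Short | $u$ | $\kappa_1+\kappa_2$ | $5+4S-4T$ |
| Long | $2u$ | $\kappa_1+\kappa_2+\kappa_3$ | $8+7S-8T$ |

Starting from $V_0=0$, the potential falls linearly along the short blocks. It then rises linearly to $-nF_\lambda+O(1)$. Only boundedly many nodes lie between either run and its end of the chain. For large $n$, Proposition 2 therefore applies when $F_\lambda>0$, and its reflection applies when $F_\lambda<0$. ∎

## V. Arbitrary phase diagrams

Let $\mathcal G$ be the open set of games with $R=1$, all payoffs positive, and

$$
R>S,\qquad R>P,\qquad T>P,\qquad T+P>R+S.
$$

Up to scale, it contains every Prisoner's Dilemma with positive payoffs. It also contains Snowdrift and Stag Hunt games.

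**Theorem 2.** *Every nonempty open subset of $\mathcal G$ contains an open ball $U$ for which there is an integer $d$ with the following properties.*

1. *No tie with degrees at most $d$ occurs in $U$.*
2. *Let $U_C,U_D\subset U$ be disjoint nonempty compact sets, and let $\varepsilon>0$. There are a connected network of maximum degree $d$ and a $\theta_0>0$ such that, for $0<\theta<\theta_0$,*
$$
\rho>1-\varepsilon\ \text{ on }U_C,\qquad \rho<\varepsilon\ \text{ on }U_D.
$$
3. *For any finite list of pairs $(U_C,U_D)$, these networks can be chosen with the same degree sequence.*
4. *Fix $\varepsilon$ and a segment in $U$ along which only $T$ varies. If $r+1$ equally spaced points spanning the segment are assigned alternately to $U_C$ and $U_D$, then $O(r^2)$ nodes suffice.*

The proof constructs eight links whose biases, as linear forms in $(R,S,T,P)$, generate every direction by positive combinations. We can then draw the potential at will.

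### A. Hubs and links

Choose a game $p^*$ in the given open set that is proportional to an integer vector $(R^*,S^*,T^*,P^*)$ with $R^*$ prime. Such games are dense, and $\gcd(R^*,P^*)=1$.

Work in a small neighborhood of $p^*$ where all payoffs lie in $[\mu_-,\mu_+]$, with $\mu_->0$. Put

$$
x=\frac{T+P-R-S}{2}.
$$

Fix a constant $\delta>0$ with $\delta\le\min(x,\mu_-/2)$ throughout this neighborhood, and an integer $M\ge2\mu_+/\mu_-$.

A node *commands* a neighbor if its degree is at least $M$ times as large. In every state, copying a commander is free. Copying a commanded neighbor costs at least $\mu_-/2\ge\delta$.

For $l=2$ and $l=3$, the equation

$$
mR^*+lS^*=T^*+kP^*
$$

has arbitrarily large positive integer solutions $(m,k)$. Choose two solutions with $l=2$ and one with $l=3$. Take them so large that $m,k\ge3M$ and, near $p^*$,

$$
(k-1)R+2S>T+(m+l-1)P. \tag{6}
$$

This is possible because $m/k\to P^*/R^*<1$. The three choices define linear forms

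$$
\gamma_i=\frac{T+kP-mR-lS}{\max(m+l,\,k+1)},\qquad i=1,2,3,
$$

which vanish at $p^*$. They are linearly independent. Indeed, the first two numerators differ by a nonzero form in $R$ and $P$, while the first and third differ by a form involving $S$ but not $T$.

The sites of our chain are *hubs*. Consecutive hubs $H$ (left) and $H'$ (right) are joined by one of the following links.

- **Wire.** This is a path with $\ell\ge3$ internal nodes.
- **Plain link.** There are *deputies* $B$ and $B'$, adjacent to $H$ and $H'$ respectively. A *scout* $v$ is adjacent to $H$ and $B'$. A scout $v'$ is adjacent to $H'$ and $B$.
- **Relay link of type $(i,\pm)$.** Start from a plain link, and give $H'$ a second deputy $B''$. Add a path of $2w$ nodes, alternately *senders* and *receivers*, whose first sender is adjacent to $B$. Join its last receiver $z$ to $v$ for the sign $+$, and to $v'$ for the sign $-$. Using the integers that define $\gamma_i$, give each sender $m-1$ leaves and join it to $B'$, and also to $B''$ if $l=3$. Give each receiver $k-2$ leaves and join it to $B'$.

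Senders have degree $m+l$ and receivers have degree $k+1$. Add leaves to bring all deputies to a common degree $d'$, large enough that they command every neighbor except their hub. Then add leaves to bring all hubs to degree $d$, where

$$
d\ge Md',\qquad (d'+5)\mu_+/d\le\delta. \tag{7}
$$

The set $G_s$ consists of link $s$, its two hubs and their leaves.

We restrict the games to those satisfying

$$
0<w\gamma_i<\frac{\min(T-P,\,R-S)}{d},\qquad i=1,2,3. \tag{8}
$$

Appendix B shows that every sequence of these links is then a chain. The basic costs of taking a hub are

$$
c_C=\frac{(d-1)P+T-\pi_C}{d},\qquad
c_D=\frac{(d-1)R+S-\pi_D}{d}. \tag{9}
$$

Here $\pi_X$ is the payoff of the scout or wire node that the hub copies. Normally $\pi_C=R+S$ and $\pi_D=T+P$. For a scout joined to $z$, we use $\pi_C=2R+S$ and $\pi_D=2T+P$.

There are two additions to (9). Across a wire, C also pays $(\ell-1)x$. If the copied scout is joined to $z$ and $H'$ is the defecting hub, the advancing strategy also pays a *toll* $w\gamma_i$. This is the cost of carrying cooperation along the relay to $z$.

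In a link of sign $+$, the toll is part of the cost for *defection* to advance, because a cooperating $z$ enriches the defecting scout. The toll increases with $T$, which allows temptation to work against defectors.

Up to coefficients of size $O(1/d)$, the eight biases are

$$
R-P,\qquad R-P-(\ell-1)x,\qquad R-P\pm w\gamma_i. \tag{10}
$$

### B. Choice of the window

Choose $\ell$ so that the second form in (10) is negative at $p^*$. For large $w$, there is no nonzero vector in $\mathbb R^4$ at which all eight forms are nonpositive.

To see this, suppose that such unit vectors $y_w$ exist for arbitrarily large $w$. The last six forms give $\gamma_i(y_w)=O(1/w)$. By independence, a subsequence converges to a positive or negative multiple of $p^*$. The first form is positive in the former case and the second form in the latter, a contradiction.

By separation, the eight forms positively span the space of linear forms. This property survives small perturbations. Fix $w$, then $d'$, and then $d$ so large that (7) holds and the exact biases positively span. We also require the plain bias to be positive and the wire bias to be negative at $p^*$.

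The $\gamma_i$ are affine coordinates centered at $p^*$ on the slice $R=1$. Hence (8) holds on a nonempty open set arbitrarily close to $p^*$. In this set, choose a ball $U$ that avoids the finitely many tie hyperplanes and on which the plain and wire biases stay away from zero. This proves statement 1.

### C. Drawing the potential

The exact biases have rational coefficients and positively span, so they satisfy a linear relation with positive integer coefficients. Their nonnegative integer combinations therefore form a full-rank lattice of linear forms.

It follows that the potential, viewed as a form, can follow any segment between lattice points within bounded distance, using $O(1+\text{length})$ links. To do this, round points at unit spacing on the segment to the lattice. Only finitely many successive differences can occur, and each is realized by a fixed word of links.

Write games as $p=(S,T,P)$, and let $3\eta$ be the distance between $U_C$ and $U_D$. Choose finite $\eta$-nets $\{q_i\}\subseteq U_C$ and $\{q'_j\}\subseteq U_D$. Fix also a point $q_0\in\mathbb R^3$ whose distance from $U$ exceeds the diameter of $U$. Define the linear forms

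$$
f_q=2\,q\cdot(S,T,P)-|q|^2R.
$$

At $R=1$, their values are $f_q(p)=|p|^2-|p-q|^2$.

For large $\Lambda$ and $n$, assemble five parts, rounding each prescribed value to the lattice.

1. On the left, the potential starts at $\Lambda f_{q_0}$ and follows a polygon through all the $\Lambda f_{q_i}$.
2. A run of $n$ plain links follows.
3. A middle part follows a straight segment to the starting value required by the next part.
4. A run of $n$ wires ends at $\Lambda f_{q'_1}$.
5. On the right, the potential follows a polygon through all the $\Lambda f_{q'_j}$ and returns to $\Lambda f_{q_0}$.

For $p\in U_C$, the maximum on the left part is at least

$$
\Lambda(|p|^2-\eta^2)-O(1).
$$

On the right part, and on the increasing run that precedes it, the potential is at most

$$
\Lambda(|p|^2-9\eta^2)+O(1).
$$

On the middle part it is at most $O(\Lambda)-cn$ for a constant $c>0$, because both endpoints satisfy this bound.

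Take $\Lambda$ to be a sufficiently large multiple of $\eta^{-2}$. Then take $n$ larger than a suitable multiple of $\Lambda$ plus the sizes of the two outer parts. Conditions (4) now hold throughout $U_C$. By the same calculation, their reflections hold throughout $U_D$. Increasing $n$ until both seeds exist with probability above $1-\varepsilon/2$ proves statement 2.

For statement 4, use the prescribed points as the nets, in their order along the segment. Then $\Lambda=O(r^2)$, and both outer polygons have length $O(\Lambda)$. We can take $n=O(r^2)$, and every link has bounded size.

For statement 3, we use the Steinitz lemma [14]: vectors of norm at most $A$ in $\mathbb R^4$ that sum to zero can be ordered so that every partial sum has norm at most $4A$.

Build a chain for each pair, using a common large $n$. In each chain the biases sum to zero. Into the middle of each chain, insert all the links of the other chains, in the order given by the lemma. The inserted potential stays within a fixed distance of its starting value, so the preceding estimates remain valid. All resulting networks have the same multiset of links, and hence the same degree sequence. This completes the proof of Theorem 2. ∎

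## VI. Conclusion

At zero temperature only the signs of payoff differences matter, and the degrees determine where these signs can change. At small positive temperature, the steady state compares sums of payoff differences whose coefficients depend on the wiring. Theorem 1 shows that this can put a transition anywhere in an open region, even for degree three. Theorem 2 shows that, within its windows, the degrees constrain neither the shapes of the phases nor their order along the temptation axis.

These results are consistent with the simulations of [4]: for a fixed number of steps, the limit $\theta\to0$ recovers the zero-temperature process. Our statements concern the eventual consensus on designed networks, at temperatures that depend on the network. The windows in Theorem 2 have dense union in $\mathcal G$, but each may be small and have a large degree bound. Whether arbitrary phase diagrams also occur on regular networks, or with $P=0$, remains open.

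## Appendix A: The 3-regular networks are chains

Costs are multiplied by three, as in Section IV. By (5), there are four kinds of moves.

- A cooperator with at most one cooperating neighbor changes for free.
- A cooperator with two cooperating neighbors changes at cost $\kappa_m$, where the copied defector has $m$ cooperating neighbors. We call this a *cut*.
- Copying a cooperator that has two cooperating neighbors is free.
- Copying any other cooperator costs at least $u$. Equality holds when both nodes have exactly one cooperating neighbor.

Set $\delta=3T$. In $Q$ we have $u>\delta$ and $\kappa_3>0$. The two tabulated costs for D equal $2\kappa_3+\delta$ and $3\kappa_3+\delta$. For taking a cap, use any sufficiently large constant. A state is settled if every block is unanimous.

**(H1).** Repeatedly remove cooperators with at most one cooperating neighbor. The survivors in any block, if there are any, contain a cycle or a path between two ports. In each of the three blocks, every node outside such a cycle or path is adjacent to it. These blocks can thus be filled with cooperators for free.

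A cooperating block can first change only by a cut. In a defecting block, the first change of an inner node costs at least $u$. Free routes to settled states therefore preserve the strategy of every unanimous block.

**(H2).** To take a block, C converts its entry port for free. It then converts one node in each inner layer, at cost $u$ each. The other inner nodes, and then the exit port, follow for free.

D cuts the entry port at cost $\kappa_1$ and a node of the first inner layer at cost $\kappa_2$. In a short block, the remaining nodes follow for free.

In a long block, let the entry port return to C for free by copying the other node of the first layer. The defector in that layer now has three cooperating neighbors and cuts a node of the second layer at cost $\kappa_3$. The remaining cooperators in the block form a path, which is removed for free from the entry side.

**(H3).** Enlarging $I$ can only increase (3), so assume $I$ is maximal. Consider the nodes from the rightmost inner layer of block $i'$ to the leftmost inner layer of block $j'$. Extend this set to the left end if $i=1$, and to the right end if $j=L$.

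Losing $J$ requires a change in this set. By symmetry, suppose the first change occurs at its right boundary. Up to that time, the layers of blocks $j,j-1,\dots,j'$ are first entered in order from the right.

If C invades, the first change in each inner layer copies a node with at most one cooperating neighbor. Each block therefore costs its full tabulated amount.

If D invades, the first changes at the entry port and in the first inner layer are cuts. A long block requires a third cut. Indeed, when its second inner layer first changes, either that move is a cut or both nodes of the first layer have already been cut. Each block thus costs at least $c_D-\delta$.

It remains to recover one $\delta$. Block $j+1$ initially defects. If one of its inner nodes changes before the first inner cut in block $j$, that is an additional cost of at least $u>\delta$. Otherwise, its port has one cooperating neighbor at the first cut, and remains a defector whenever the entry port of block $j$ defects. The cuts at the entry port and in the first layer then cost $\kappa_1$ and $\kappa_2$, so block $j$ costs its full amount. ∎

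## Appendix B: The hub networks are chains

Assign a commanding *parent* to every node other than the hubs and the wire nodes. A deputy or scout has its adjacent hub as parent. Senders and receivers have parent $B'$, and a leaf has its only neighbor.

A state is settled if every node agrees with its parent, and each wire either defects entirely or cooperates entirely together with both its hubs. In a settled state, every neighbor of a defecting hub defects.

**(H1).** Let nodes copy their parents, working down from the hubs. Within a wire, a defector adjacent to a cooperator earns at least $T+P$, while that cooperator earns at most $R+S$. Thus D spreads along a wire for free, whereas each advance of C between wire nodes costs at least $x$. This gives a free route to a settled state.

A held interval meets the rest of the network only at hubs. Since hubs never change for free, it remains held.

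**(H2).** Consider first a plain or relay link. If its hubs agree, it is already unanimous. Otherwise, the scout of the target hub can copy the opposite deputy for free, and the hub can then copy the scout. When no toll applies, this costs at most (9).

When a toll applies, $H$ cooperates and $H'$ defects. Make the scout adjacent to $z$ defect, if it does not already, and run the relay as follows.

The first sender copies $B$, and its leaves copy it. It now earns $mR+lS$, while its receiver earns $T+kP$. The receiver copies it at cost $\gamma_i$, and the receiver's leaves follow for free. By (6), the next sender also follows for free.

After $w$ repetitions, $z$ cooperates. The scout, copying the opposite deputy if necessary, has payoff $\pi_X$, and the hub is converted at cost at most (9). Copying parents then extends the held interval.

Across a wire, D converts the opposite hub directly. C converts the first wire node for free and the others at cost $x$ each, and then converts the hub. If both hubs already cooperate, the last wire node instead copies its hub for free. In each case we finish by settling.

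**(H3).** Consider the nodes belonging to $J$, extended to the left end if $i=1$ and to the right end if $j=L$. The first of them to change is a boundary hub. We treat the right boundary. The argument covers both orientations of a link, so the left boundary is handled identically.

Hubs $j,j-1,\dots,j'$ first change in that order. At each such change, at least $d-3$ neighbors of the hub still play $X$, and the copied node earns at most $d'\mu_+$. Put $e=R$ if $X=C$, and $e=P$ if $X=D$. The move costs at least

$$
e-(d'+3)\mu_+/d.
$$

By (8) and (9), the corresponding $c_Y$ is at most $e+2\mu_+/d$, apart from the wire term. That term is always paid: if C invades, every wire it crosses initially defects, so it requires $\ell-1$ advances of cost at least $x$. By (7), these disjoint groups of moves cost at least $c_Y-\delta$ for each hub.

We again need one further $\delta$. If any node copies a commanded neighbor before hub $j$ first changes, that uncounted move supplies it. Assume that this does not happen. All hubs and deputies then keep their strategies until hub $j$ changes.

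Suppose link $j$ is a wire. If C invades, the copied node earns at most $R+S$, and the full cost is paid. If D invades, the wire must initially defect, since otherwise it and both its hubs would stay cooperative. The copied node earns $T+P$, giving the full cost, unless its other neighbor cooperates. Since $\ell\ge3$, converting that neighbor required an uncounted move of cost at least $x\ge\delta$.

Suppose instead that link $j$ is a plain or relay link. Its hubs must differ, and hub $j$ must copy its scout. The scout earns at most $\pi_Y$, which gives the full cost when there is no toll.

If there is a toll and $z$ defects at that moment, the scout earns $T-P$ or $R-S$ less than $\pi_Y$. By (8), the resulting extra cost exceeds the toll.

If $z$ cooperates, cooperation must have crossed the relay in order, because $B'$ and $B''$ defect and no commanded node has been copied. At the first change of each receiver, that receiver earns at least $T+kP$ and its sender earns at most $mR+lS$. These moves cost at least $w\gamma_i$ in total, so the toll has been paid. ∎
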